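# One Scrambled Fourier Transform Sketches Like a Random Rotation, with an Application to Streaming Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper analyzes the sketch that applies a random signed permutation, performs one unitary transform of length $N$, and keeps $d$ random coordinates. The transform may be any unitary matrix with entries $O(N^{-1/2})$, such as the Fourier, cosine, or Hadamard transform. On each fixed subspace of dimension $r\le\min\{d,N-d\}$, the singular values of the sketch lie in the same limiting interval as those of a Haar-distributed sketch. The slack and the failure probability vanish as $r\to\infty$. When $d/r$ is also bounded away from one, the sketch asymptotically attains the minimax error constants for least squares and the randomized SVD, in mean square outside an event of negligible probability. In the same sense, the Gaussian error bound for the streaming algorithm of Tropp, Yurtsever, Udell, and Cevher holds for the fast transforms they recommend, with a gain when the sketch is large. The argument also gives the sharp free-probability upper bound on the norm of every polynomial in bounded matrices mixed by a transform that is scrambled on both sides.

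## 1. Motivation

Tropp, Yurtsever, Udell, and Cevher [TYUC19] compress a matrix stream using three linear sketches. A stream cannot be replayed, so the sketch sizes must be chosen in advance from an error bound with accurate constants. Their Theorem 5.1 supplies such a bound for Gaussian test matrices.

For implementations, they recommend a different test matrix: the scrambled subsampled randomized Fourier transform (SSRFT). It consists of two rounds of signed permutation and trigonometric transform, followed by subsampling. They report two empirical findings about it [TYUC19, Sec. 3.2]. It is a little more accurate than a Gaussian matrix, and its second round appears to be dispensable.

The classical theory explains neither finding. A single Hadamard transform with random signs needs order $r\log r$ rows to embed some $r$-dimensional subspaces [Tro11]. We will show that a random permutation removes this obstruction and produces the constants of a uniformly random rotation.

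### 1.1. Contributions

The following results hold for any unitary transform with entries $O(N^{-1/2})$. None requires an incoherence assumption on the data.

- One scrambled transform embeds each fixed subspace with the asymptotically sharp distortion of a Haar sketch. The error terms do not depend on the ambient dimension (Theorem 2.1).
- With scrambling on both sides, the transform obeys the asymptotic norm bounds of a Haar rotation in every fixed polynomial involving two bounded families of matrices (Theorem 2.3).
- With oversampling by at least a fixed factor, and outside a rare event, it asymptotically attains the minimax constants for least squares and the randomized SVD (Theorems 3.1 and 3.2).
- Under the same provisos, the unchanged streaming algorithm of [TYUC19] satisfies its Gaussian error bound with one-round or two-round SSRFTs (Theorem 3.3).

### 1.2. Roadmap

Section 2 describes the map, its spectral behavior, and earlier work. Section 3 contains the error bounds. Appendix A proves one trace estimate, from which Appendices B–D derive all the theorems.

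### 1.3. Notation

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. We write $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_\infty$ for the spectral norm, and ${}^\dagger$ for the pseudoinverse. The tail energy is $\tau_{\varrho+1}^2(A)=\sum_{j>\varrho}\sigma_j^2(A)$.

The letter $c$ denotes a positive absolute constant. Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on the flatness parameter $K$ and the oversampling parameter $\gamma$ introduced below. Their values may change between occurrences.

## 2. Scrambled Transforms

### 2.1. The Dimension Reduction Map

A unitary matrix $F\in\mathbb F^{N\times N}$ is *$K$-flat* if $|F_{xy}|\le KN^{-1/2}$ for all $x,y$. The Fourier and Hadamard matrices have $K=1$. The cosine transform has $K=\sqrt2$.

A *scrambled transform* is a random matrix
$$\Xi=RF\Pi V\in\mathbb F^{d\times N}.$$
Here $F$ is $K$-flat, $R$ restricts to a uniformly random set of $d$ coordinates, and $\Pi$ is a uniformly random permutation matrix with independent uniform signs $\pm1$. The matrix $V$ is an arbitrary unitary, possibly random. The factors $R,\Pi,V$ are independent.

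The choice $V=I$ gives a single round. Other choices absorb complex phases and further rounds, so the definition includes the SSRFT.

### 2.2. The Action on a Subspace

**Theorem 2.1 (Sharp Embedding).** *Let $U\in\mathbb F^{N\times r}$ be fixed, with orthonormal columns, and let $r\le d\le N-r$. Put*
$$\alpha=d/N,\qquad\beta=r/N,\qquad v=\sqrt{\alpha(1-\alpha)\beta(1-\beta)}.$$
*For a scrambled transform $\Xi$, with probability at least $1-C\exp(-r^c)$, every squared singular value $x$ of $\Xi U$ satisfies*
$$|x-(\alpha+\beta-2\alpha\beta)|\le 2v\,(1+Cr^{-c}).$$

The proof appears in Appendix B. Apart from the error term, the singular values lie between the two numbers
$$\sqrt{\alpha(1-\beta)}\pm\sqrt{\beta(1-\alpha)}.\tag{2.1}$$
These are the limiting edges for a Haar sketch [Col05]. No data-independent map with orthonormal rows can improve them for all subspaces, because every such map acts like a Haar sketch on a uniformly random subspace.

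**Corollary 2.2.** *Suppose $1\le r\le d\le N/2$. With probability at least $1-C\exp(-d^c)$, every singular value of $\sqrt{N/d}\,\Xi U$ is within $\sqrt{r/d}+Cd^{-c}$ of one.*

*Proof.* Enlarge the subspace to dimension $r'=\max\{r,\lceil\sqrt d\rceil\}$ and apply Theorem 2.1. With $y=r'/d$, the rescaled edges are $\sqrt{1-\alpha y}\pm\sqrt{y-\alpha y}$. The upper edge is at most $1+\sqrt y$. Their product is $1-y$, so the lower edge is at least $1-\sqrt y$. ∎

### 2.3. General Polynomials

Let $W=\Pi_0F\Pi$, where $\Pi_0$ is an independent copy of $\Pi$. Write $\|\cdot\|_{\rm free}$ for the norm in the reduced free product of two copies of the $N\times N$ matrices, each with its normalized trace. This is the standard model for two families in Haar-random relative position [CM14].

**Theorem 2.3 (Norms of Polynomials).** *Fix $K$ and $p$. For each $N$, let $F$ be $K$-flat, and let $A_1,\dots,A_p,B_1,\dots,B_p$ be deterministic $N\times N$ matrices whose spectral norms are bounded uniformly in $N$. Almost surely, every noncommutative $*$-polynomial $\mathfrak p$ satisfies*
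$$\limsup_{N\to\infty}\Big(\|\mathfrak p(A_i,WB_iW^*)\|_\infty-\|\mathfrak p(A_i,B_i)\|_{\rm free}\Big)\le0.$$
*In the second term, the $A_i$ belong to the first free factor and the $B_i$ to the second.*

We defer the proof to Appendix D.

### 2.4. Intuition

An outlying singular value makes long alternating products of two centered projectors grow exponentially. The expected trace of such a product is a sum over coincidence patterns among indices.

In the dominant patterns, the entries of $F$ occur in pairs that line up into ladders. Each step along a ladder has total weight at most one, however the data divide their energy between diagonal and off-diagonal entries. Every departure from this structure costs a power of the dimension. In particular, many unpaired entries of $F$ can be averaged separately, and unitarity gains a factor $N^{-1/2}$ from each.

### 2.5. Discussion of Related Work

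**Approaches from numerical linear algebra.** Randomized fast transforms go back to Ailon and Chazelle [AC09]. Camaño et al. [CEMT25] obtain injectivity with $O(r)$ rows by replacing the restriction with a sparse random matrix. Yang [Yan26] obtains embedding dimension $O(r/\varepsilon^2)$ for two Hadamard rounds with random signs. That map has no permutation, so it falls outside our definition. Theorem 2.1 uses one round, allows every flat transform, and identifies the sharp constant.

Epperly and Webber [EW26] compute the minimax errors for least squares and the randomized SVD, and they show that Haar sketches attain them. They observe numerically that rerandomized trigonometric transforms behave the same way, and they ask for a theoretical justification.

**Approaches from random matrix theory.** Anderson and Farrell [AF14] proved that Hadamard matrices scrambled by signed permutations produce asymptotic freeness. The papers [DL19, LLDP20] apply this theory to sketching when $r,d,N$ are proportional. Limiting spectral distributions do not exclude outliers, so they do not give an embedding guarantee. Theorem 2.3 supplies the norm bound that Collins and Male [CM14] proved for Haar matrices.

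For coordinate subspaces, Theorem 2.1 concerns random submatrices of $F$. Farrell [Far11] found their limiting spectrum in the Fourier case. For $\alpha=\beta$, the upper edge in (2.1) is the value conjectured by Tropp [Tro08].

**Techniques.** Kunisky [Kun23] studies products of projections through centered alternating words. Our use of Chebyshev polynomials and diagrams follows the nonbacktracking method, as in [FS10]. Lemma A.2 is a variant of the graph-sum bound in [MS12]. Appendix D follows the strategy of [BC19] and uses a standard resolvent factorization; see [Leh01]. The new ingredient is Proposition A.1.

## 3. *A Priori* Error Bounds

Fix $\gamma>0$, and define
$$h(N,d,r)=\frac{r}{d-r}\cdot\frac{N-d}{N-r}.$$
To leading order, the first factor is the Gaussian excess error. The second factor is the gain from having orthonormal rows.

A discrete sketch may lose rank with positive probability, in which case no relative error bound can hold. We therefore take expectations over an event of overwhelming probability.

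### 3.1. Least Squares

For $U$ with orthonormal columns, define the *leakage matrix*
$$L(\Xi,U)=(\Xi U)^\dagger\,\Xi\,(I-UU^*).$$
When $\Xi U$ has full column rank, the sketched least-squares residual for a response $B$ is
$$\|B-U(\Xi U)^\dagger\Xi B\|_2^2=\|(I-UU^*)B\|_2^2+\|LB\|_2^2.$$

**Theorem 3.1 (Least Squares: Error Formula).** *Let $U\in\mathbb F^{N\times r}$ be fixed, with orthonormal columns. Let $\Xi$ be a scrambled transform with $(1+\gamma)r\le d\le N-r$. There is an event $\mathcal E$, of probability at least $1-C\exp(-r^c)$, on which $\Xi U$ has full column rank, and for every fixed $B$,*
$$\mathbb E\big[1_{\mathcal E}\|LB\|_2^2\big]=\big(1+O(r^{-1/2})\big)\,h(N,d,r)\,\|(I-UU^*)B\|_2^2 .$$
*Furthermore, $\|\mathbb E[1_{\mathcal E}L]\|_\infty\le Cd^{-1/2}$.*

The leading term agrees with the Haar value, which is minimax [EW26, Thms. 2.1–2.2]. The proof is in Appendix B.

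### 3.2. The Randomized SVD

**Theorem 3.2 (Randomized SVD: Error Bound).** *Fix $A\in\mathbb F^{m\times n}$ and $\varrho\ge1$, and let $(1+\gamma)\varrho\le k\le n-\varrho$. Let $\Omega\in\mathbb F^{k\times n}$ be a scrambled transform, and let $Q$ be the orthonormal factor in a thin QR factorization of $A\Omega^*$. There is an event $\mathcal E$, of probability at least $1-C\exp(-\varrho^c)$, with*
$$\mathbb E\big[1_{\mathcal E}\|A-QQ^*A\|_2^2\big]\le(1+C\varrho^{-1/2})\cdot\frac{n-k}{n-\varrho}\cdot\frac{k}{k-\varrho}\cdot\tau_{\varrho+1}^2(A).$$

For $m\ge n$, the leading constant matches the minimax value in [EW26, Thms. 3.2–3.3].

### 3.3. Streaming Approximation

The algorithm of [TYUC19] uses test matrices $\Upsilon\in\mathbb F^{k\times m}$, $\Omega\in\mathbb F^{k\times n}$, $\Phi\in\mathbb F^{s\times m}$, and $\Psi\in\mathbb F^{s\times n}$. It maintains $\Upsilon A$, $A\Omega^*$, and $\Phi A\Psi^*$. Let $Q$ and $P$ be the orthonormal thin QR factors of $A\Omega^*$ and $(\Upsilon A)^*$. The approximation is
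$$\hat A=Q\,(\Phi Q)^\dagger(\Phi A\Psi^*)\big((\Psi P)^\dagger\big)^*P^*.$$

**Theorem 3.3 (Streaming Approximation: Error Bound).** *Fix $A\in\mathbb F^{m\times n}$, and let the four test matrices be independent scrambled transforms. Assume $0\le\varrho\le k/(1+\gamma)$ and $2k\le s\le\min\{m,n\}-k$. There is an event $\mathcal E$, of probability at least $1-C\exp(-k^c)$, with*
$$\mathbb E\big[1_{\mathcal E}\|A-\hat A\|_2^2\big]\le(1+Ck^{-1/2})\big[1+h(\max\{m,n\},s,k)\big]\big[1+h(m,k,\varrho)+h(n,k,\varrho)\big]\,\tau^2_{\varrho+1}(A).$$

The product of the brackets is smaller than
$$\frac{s}{s-k}\cdot\frac{k+\varrho}{k-\varrho},$$
which is the complex Gaussian constant in [TYUC19, Thm. 5.1]. The gain is appreciable when the sketch sizes are comparable with the matrix dimensions. That is also the regime where the experiments in [TYUC19] favor the SSRFT.

Appendix C proves Theorems 3.2 and 3.3.

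## 4. Conclusions

In large dimensions, one signed permutation and one flat transform give the embedding and error constants of a Haar sketch. The Gaussian parameter rules of [TYUC19] therefore have an asymptotic justification for their fast implementation. The exponent $c$ produced by the proof is small and the constants are not optimized, so the theorems do not give numerical guarantees at small sizes.

## Appendix A. Alternating Products of Centered Matrices

In this appendix, $C$ is an absolute constant.

### A.1. The Trace Estimate

A *letter* is a deterministic $D\times D$ array $M$ of $N\times N$ blocks $M(p,q)$, each with trace zero. The matrix $W=\Pi_0F\Pi$ acts blockwise.

Arrange letters $M_1,\dots,M_{2\ell}$ on a circle. For an arc $I=(i,\dots,j)$ of consecutive letters, define
$$M_I(p,q)=\sum M_i(p,p_1)\otimes M_{i+1}(p_1,p_2)\otimes\cdots\otimes M_j(p_{|I|-1},q),$$
where the sum is over the inner block indices.

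**Proposition A.1.** *There is an absolute constant $C_0$ with the following property. Let $\Lambda\ge1$ and $\eta\ge N^{-1/2}$. Suppose that $\|M_I(p,q)\|_2\le\Lambda$ for all $I,p,q$. Suppose also that the blocks of all letters, except possibly one letter, have spectral norm at most $\eta$. Put $\Gamma=2KD\Lambda\ell$. If $\Gamma^{C_0}\eta\le1$, then*
$$\Big|\mathbb E\operatorname{tr}\prod_{t=1}^{\ell}\big(M_{2t-1}WM_{2t}W^*\big)\Big|\le\Gamma^{C_0}N^{-\ell}.$$

Only Appendix D needs $D>1$. When $D=1$ and the letters have Frobenius norm at most one, we may take $\Lambda=1$.

### A.2. Expansion into Diagrams

Call the $2\ell$ occurrences of $W$ and $W^*$ *strands*. Move the signed permutations onto the letters and expand the trace. A strand $s$ then carries a block index $p_s$ and an entry $F_{x_sy_s}$ or its conjugate.

Each letter is a *link* between two neighboring strands. Odd letters are *row links*, which read the indices $x_s$. Even letters are *column links*, which read the indices $y_s$. Every strand has one link of each kind, and the links join the strands into a single cycle.

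Fix the block indices. For a partition $\nu$ of the strands, let $\hom(\nu)$ be the sum of the product of the row-link entries, over all maps $x$ that are constant on the blocks of $\nu$.

Suppose the equality pattern of $x$ is $\pi$. Averaging over the signs of $\Pi_0$ gives zero unless $\pi$ is *even*, meaning that all its blocks have even size. For even $\pi$, averaging over the permutation gives
$$\frac1{(N)_{|\pi|}}\sum_{\nu\ge\pi}\mu(\pi,\nu)\hom(\nu).$$
Here $(N)_j$ is the falling factorial, $\nu\ge\pi$ means that $\nu$ is coarser, and $\mu$ is the Möbius function of the partition lattice. Each block of $\nu$ that merges $j$ blocks of $\pi$ contributes a factor $(-1)^{j-1}(j-1)!$ to $\mu(\pi,\nu)$.

Apply Möbius inversion again, with a partition $\sigma\ge\pi$, to remove the distinctness constraints from the sum over $x$. Treat the column side in the same way, using primes. The expected trace becomes
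$$N^{-\ell}\sum_{(p_s)}\ \sum_{(\pi,\nu,\sigma),\,(\pi',\nu',\sigma')}\omega(\pi,\nu,\sigma)\,\omega'(\pi',\nu',\sigma')\,\varphi(\sigma,\sigma'),\tag{A.1}$$
where $\pi,\pi'$ are even and
$$\omega(\pi,\nu,\sigma)=\mu(\pi,\nu)\,\mu(\pi,\sigma)\,\frac{N^{|\sigma|}}{(N)_{|\pi|}}\,\hom(\nu).$$

To define $\varphi$, form the bipartite multigraph $\mathcal G$ whose vertices are the blocks of $\sigma$ and $\sigma'$ and whose edges are the strands. Give its vertices independent uniform labels in $\{1,\dots,N\}$. Then $\varphi$ is the expected product, over the edges, of the corresponding entries of $f=\sqrt NF$ or their conjugates.

A choice of the six partitions is a *diagram*. Since $|\pi|\le\ell\le\sqrt N$,
$$N^{|\sigma|}/(N)_{|\pi|}\le2N^{|\sigma|-|\pi|}.\tag{A.2}$$

### A.3. Clusters

The blocks of $\nu$ and the row links form a multigraph with even degrees. Call its components *row clusters*, and define *column clusters* from $\nu'$. A cluster with $j$ links contains $2j$ strands. The sum $\hom$ factors over clusters.

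**Lemma A.2.** *A cluster with one link contributes zero. A cluster with $j\ge2$ links contributes at most $\Lambda^2\eta^{j-2}$ in absolute value.*

*Proof.* A cluster with one link is a loop, and it contributes a trace, which is zero.

Otherwise, follow an Euler circuit and give each visit to a vertex its own index. Enforce each required equality by writing $1_{i=i'}=\mathbb E\,\epsilon_i\epsilon_{i'}$ with a fresh vector of independent signs. The contribution becomes $\mathbb E\operatorname{tr}(E_1B_1\cdots E_jB_j)$, where the $E_i$ are diagonal sign matrices and the $B_i$ are the link matrices or their transposes. Apply Hölder's inequality with two factors in the Frobenius norm, including the exceptional letter if it is present. ∎

Discard all diagrams that have a one-link cluster. If $\ell\le2$, there are boundedly many diagrams, and $|\varphi|\le K^{2\ell}$ proves the proposition. From now on, assume $\ell\ge3$.

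The expansion and Lemma A.2 do not require the links to form a single cycle. Applying them to a product of four traces, with $\eta=1$ and $|\varphi|\le K^8$, gives a bound that we need later. For traceless $N\times N$ matrices $M,M'$,
$$\mathbb E|\operatorname{tr}(MWM'W^*)|^4\le CK^8N^{-4}\|M\|_2^4\|M'\|_2^4.\tag{A.3}$$

### A.4. Ladders

*Flag* a strand if it meets one of the following conditions, and assign it to the first that applies.

1. Its row or column cluster has at least three links.
2. Its block in $\sigma$ is not a block of $\pi$, or its block in $\sigma'$ is not a block of $\pi'$.
3. It has no parallel edge in $\mathcal G$.

Let $g_1,g_2,g_3$ count the three kinds, and put $g=g_1+g_2+g_3$.

A *twin pair* is a parallel class of $\mathcal G$ consisting of exactly two strands, both unflagged. It lies in a single row cluster and a single column cluster.

Consider a cluster without flagged strands. It has four strands, which split into parallel classes of size at least two. A class of size four would be both a row cluster and a column cluster, forcing $\ell=2$. So the cluster consists of two twin pairs. Call it *turning* if these pairs are its two links, and *straight* otherwise. Every cluster that is not straight, whether or not it has flags, is called *special*.

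Join two twin pairs when they make up a straight cluster. The resulting graph has degree at most two, and we call its components *ladders*. A ladder is either a cycle or a path with two ends in special clusters. The path may consist of a single twin pair.

**Lemma A.3.** *There are at most $4g+1$ ladders. The special clusters contain at most $24g+4$ strands, counting the two sides separately.*

*Proof.* On each side, the clusters that contain a flag have at most $4g$ strands in total. Together they contain at most $4g$ ladder ends.

If a ladder is cyclic or has both ends in turning clusters, its strands are closed under both kinds of links. It then contains every strand and is the only ladder. Otherwise, every ladder has an end in a cluster with a flag. This proves the first claim.

Each turning cluster contains two ladder ends, so there are at most $4g+1$ turning clusters. The strand count is at most $8g+4(4g+1)$. ∎

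The *skeleton* of a diagram records the flags, the ladders, and the restrictions of the partitions to the special clusters on each side. A ladder is determined by an initial twin pair, the side of its first step, and its length. By Lemma A.3, the number of skeletons with $g$ flags is at most
$$(2\ell)^{C(g+1)}.\tag{A.4}$$

### A.5. Oscillation of the Transform

**Lemma A.4.** *Every diagram satisfies $|\varphi(\sigma,\sigma')|\le K^{24g+6}N^{-g_3/64}$.*

*Proof.* A strand of the third kind is a simple edge of $\mathcal G$ whose endpoints have degree at most four. Choose one, discard every edge of the third kind that touches its endpoints or their neighbors, and repeat. Each step involves at most eight vertices and discards at most 32 edges. We obtain at least $g_3/32$ chosen edges, and no edge of $\mathcal G$ joins endpoints of two different chosen edges.

Condition on the labels of all other vertices. The chosen edges now give separate averages of the form
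$$\mathbb E_{x,y}\,a(x)f_{xy}b(y),$$
possibly conjugated, where $a$ and $b$ collect the other edges at the two endpoints. Since $F$ is unitary, each average has modulus at most $N^{-1/2}\max|a|\max|b|$.

Take absolute values in what remains. Bound by $K$ the entry of every strand that lies in a special cluster, including the entries inside $a$ and $b$. This costs at most $K^{24g+4}$.

The other strands form twin pairs whose two clusters are both straight. They do not touch the chosen edges. Each pair contributes $|f_{xy}|^2$, and each vertex meets at most two pairs. A cycle of these pairs is a cyclic ladder, so there is at most one. Break it at cost $K^2$.

A union of paths remains. Its average equals one, as we see by removing leaves and using $\mathbb E_x|f_{xy}|^2=\mathbb E_y|f_{xy}|^2=1$. ∎

### A.6. The Endgame

Fix a skeleton. Fix the block indices on the strands in special clusters, and on one twin pair of the cyclic ladder if there is one. There are at most $D^{24g+6}$ choices.

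On a straight row cluster, $\sigma=\pi$, and there are two possible *types*.

- If $\pi$ is a single block, then so is $\nu$. The cluster pairs the diagonal entries of its two letters.
- If $\pi$ consists of the two twin pairs, then $\nu$ is either $\pi$ or a single block. The Möbius coefficients are $1$ and $-1$. These two choices have the same skeleton, and their sum pairs the off-diagonal entries of the two letters.

Column clusters behave in the same way. The skeleton and the types determine $\pi,\sigma,\pi',\sigma'$.

The links along a ladder form two arcs $I,I'$ of equal length; a cyclic ladder is cut at the chosen twin pair. For fixed types, sum over $\nu,\nu'$ and the free block indices. A ladder then contributes a sum of products of matching entries of two tensors $M_I(p,q)$ and $M_{I'}(p',q')$. The matching is a bijection, given by reordering and transposing tensor factors. The types specify whether the entry is diagonal in each factor.

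Different assignments of types use disjoint sets of entries. By Cauchy–Schwarz, the absolute contributions of a ladder, summed over all its types, total at most $\Lambda^2$. This bound does not depend on the length of the ladder.

The remaining factors have bounds that are uniform over types.

- The Möbius coefficients on special clusters contribute at most $(2\ell)^{C(g+1)}$.
- By Lemma A.2, the special clusters contribute at most $\Lambda^{C(g+1)}\eta^{g_1/6}$, since $j-2\ge 2j/6$ for $j\ge3$.
- A strand of the second kind lies in a block of size at most four that is merged in passing from $\pi$ to $\sigma$, or from $\pi'$ to $\sigma'$. Hence $g_2\le8(|\pi|-|\sigma|+|\pi'|-|\sigma'|)$. The two factors (A.2) contribute at most $4N^{-g_2/8}$.
- Lemma A.4 bounds $\varphi$.

Combine these estimates with (A.4) and $N^{-1/2}\le\eta\le1$. The modulus of (A.1) is at most
$$N^{-\ell}\sum_{g\ge0}\Gamma^{C(g+1)}\eta^{g/32}.$$
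For large enough $C_0$, the series has ratio at most $1/2$ and sum at most $\Gamma^{C_0}$. This proves Proposition A.1. ∎

## Appendix B. Analysis of a Pair of Subspaces

Condition on $V$ and absorb it into the data. Then $\Xi^*\Xi$ has the law of $W^*EW$, where $E$ is a fixed coordinate projector of rank $d$. We may assume that $r$ exceeds a large constant. Otherwise the claims hold with a large $C$ and an empty event.

### B.1. Reduction to Two Dimensions

Define
$$X=\Xi^*\Xi-\alpha I,\qquad Y=UU^*-\beta I,\qquad S=XY/v,$$
$$u=\alpha(1-\beta),\qquad\theta=v/u,\qquad w=\alpha\beta(1-\alpha).$$
The matrices $X,Y$ are traceless contractions. Each has squared Frobenius norm at least $r/2$, and $\|X\|_2\|Y\|_2=Nv$.

Let $\ell$ be the largest even integer not exceeding $r^{1/(4C_0)}$. Apply Proposition A.1 with $\eta=\sqrt{2/r}$. For each fixed traceless $Z$ and $1\le j\le\ell$,
$$\big|\mathbb E\operatorname{tr}\big((XY)^{j-1}XZ\big)\big|\le(2Kj)^{C_0}\,v^j\,\|Z\|_2/\|Y\|_2.\tag{B.1}$$

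Let $x_1,\dots,x_r$ be the squared singular values of $\Xi U$. Set $y_i=\sqrt{x_i(1-x_i)}$, and define $t_i$ by
$$x_i=\alpha+\beta-2\alpha\beta+2vt_i=u(1+\theta^2+2\theta t_i).$$
The CS decomposition gives $r$ orthogonal invariant planes on which
$$UU^*=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\Xi^*\Xi=\begin{pmatrix}x_i&y_i\\y_i&1-x_i\end{pmatrix},$$
$$S=S_i=\frac1v\begin{pmatrix}(1-\beta)(x_i-\alpha)&-\beta y_i\\(1-\beta)y_i&-\beta(1-x_i-\alpha)\end{pmatrix}.$$
Note that $\det S_i=1$ and $\operatorname{tr}S_i=2t_i$.

On the orthogonal complement of these planes, $UU^*=0$. There $S=-\theta$ on the range of $\Xi^*\Xi$, and $S=\alpha\beta/v$ on its kernel.

### B.2. Proof of Theorem 2.1

Write $\mathsf T_j,\mathsf U_j$ for the Chebyshev polynomials of the first and second kinds. Since $\ell$ is even,
$$\operatorname{tr}S^\ell\ge2\sum_i\mathsf T_\ell(t_i).$$
By (B.1) with $Z=Y$, we have $\mathbb E\operatorname{tr}S^\ell\le r$.

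Define $\xi\ge0$ by $\cosh\xi=\max\{1,|t_1|,\dots,|t_r|\}$. Because $1+\mathsf T_\ell\ge0$ on the real line,
$$\mathbb E\,e^{\ell\xi}\le1+2\,\mathbb E\sum_i\big(1+\mathsf T_\ell(t_i)\big)\le4r.\tag{B.2}$$
Let $\mathcal E=\{\xi\le\ell^{-1/2}\}$. By Markov's inequality, its complement has probability at most $4re^{-\sqrt\ell}$. On $\mathcal E$, every $|t_i|\le1+1/\ell$. ∎

### B.3. Directional Moments

Fix unit vectors $z\perp\operatorname{range}U$ and $p\in\operatorname{range}U$. In the $i$th plane, their coordinates are $(0,z_i)$ and $(p_i,0)$. Define
$$G_j=\sum_i|z_i|^2y_i^2\,\mathsf U_j(t_i),\qquad H_j=\sum_i\bar p_iz_iy_i\,\mathsf U_j(t_i).$$

**Lemma B.1.** *For $0\le j\le\ell/4$,*
$$\big|\mathbb E[1_{\mathcal E}G_j]-w1_{j=0}\big|\le C(j+1)^Cw\,r^{-1/2},\qquad
\big|\mathbb E[1_{\mathcal E}H_j]\big|\le C(j+1)^C\sqrt{w/r}.$$

*Proof.* We first prove the estimates without the indicator.

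Put $a=v/(\alpha\beta)$ and $b=1/\theta$. Then $a,b\ge1$ and $ab=(1-\beta)/\beta$. The polynomial $q(S)=(I-aS)(I+bS)$ therefore has coefficients bounded by $1/\beta$. It vanishes on the complement of the $r$ planes. Direct calculation gives
$$(q(S_i)S_i^{-1})_{22}=0,\qquad q(S_i)_{22}=y_i^2/w.$$
The identity $S_i^2=2t_iS_i-I$ is the Chebyshev recurrence. It follows that
$$G_j=w\,z^*q(S)S^jz.\tag{B.3}$$

For $1\le j\le\ell$, use $Yz=-\beta z$ to write
$$z^*S^jz=-\beta v^{-j}\Big[\operatorname{tr}\big((XY)^{j-1}X(zz^*-I/N)\big)+o_j/N\Big],\qquad o_j=\operatorname{tr}\big((XY)^{j-1}X\big).$$
The first trace is controlled by (B.1). For the second, use $X^2=(1-2\alpha)X+\alpha(1-\alpha)I$ and its analogue for $Y$. They give $o_1=0$, $o_2=(1-2\alpha)\operatorname{tr}(XY)$, and, for $j\ge3$,
$$o_j=(1-2\alpha)\operatorname{tr}(XY)^{j-1}+\alpha(1-\alpha)(1-2\beta)\operatorname{tr}(XY)^{j-2}+v^2o_{j-2}.$$
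By (B.1) and induction,
$$v^{-j}|\mathbb Eo_j|\le Cj^C\Big(\frac1v+\frac1{\beta(1-\beta)}\Big)\le Cj^C\frac Nr.$$
Hence $|\mathbb E\,z^*S^jz|\le Cj^C\beta r^{-1/2}$ for $1\le j\le\ell$. Substitution into (B.3) gives the estimate for $\mathbb EG_j$.

Next, $(S_i^{j+1})_{12}=(S_i)_{12}\,\mathsf U_j(t_i)$ implies $H_j=p^*S^jXz$. Apply (B.1) to the traceless matrix $Z=zp^*$. Since $v/\|Y\|_2=\sqrt{w/r}$, we obtain the estimate for $\mathbb EH_j$.

It remains to insert the indicator. The standard bound on $\mathsf U_j$ gives
$$|G_j|\le(j+1)e^{j\xi}G_0,\qquad|H_j|\le(j+1)e^{j\xi}G_0^{1/2}.\tag{B.4}$$
If $U_1,\dots,U_r$ are the columns of $U$, then $G_0=\sum_i|\operatorname{tr}(XzU_i^*)|^2$. By (A.3) and Minkowski's inequality,
$$\mathbb EG_0^2\le Cw^2.\tag{B.5}$$
For $j\le\ell/4$, (B.2) yields $\mathbb E[1_{\mathcal E^c}e^{2j\xi}]\le4re^{-\sqrt\ell/2}$. By Cauchy–Schwarz, the contribution of $\mathcal E^c$ is within the stated errors. ∎

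### B.4. Proof of Theorem 3.1

Now $\theta^2\le r/d\le1/(1+\gamma)$. On $\mathcal E$, all $x_i$ are positive, and the following series converge:
$$\frac1{x_i}=\frac1u\sum_{j\ge0}(-\theta)^j\mathsf U_j(t_i),\qquad
\frac1{x_i^2}=\frac1{u^2(1-\theta^2)}\sum_{j\ge0}(j+1)(-\theta)^j\mathsf U_j(t_i).$$
In the coordinates above,
$$\|Lz\|_2^2=\sum_i|z_i|^2y_i^2/x_i^2,\qquad p^*ULz=\sum_i\bar p_iz_iy_i/x_i.$$
Substitute the series, and use Lemma B.1 for $j\le\ell/4$. The remaining terms are exponentially small in $\ell$ on the relevant scale, by (B.4), (B.5), and $\xi\le\ell^{-1/2}$. We obtain
$$\mathbb E\big[1_{\mathcal E}\|Lz\|_2^2\big]=\frac{w\,(1+O(r^{-1/2}))}{u^2(1-\theta^2)},\qquad
\big|\mathbb E[1_{\mathcal E}\,p^*ULz]\big|\le\frac{C\sqrt{w/r}}u\le Cd^{-1/2}.$$
Finally, $w/(u^2(1-\theta^2))=h(N,d,r)$. Sum the first formula over the columns of $(I-UU^*)B$, and take the supremum of the second over $p,z$. ∎

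We record one further estimate. Let $J$ project onto the part of $\operatorname{range}\Xi^*$ that is orthogonal to the $r$ planes, so that $JU=0$. On $\mathcal E$,
$$\|(I-J)z\|_2^2=z^*(I-\Xi^*\Xi)z+\sum_i|z_i|^2y_i^2/x_i.$$
The first term is nonnegative with mean $1-\alpha$. Treat the second with the series for $1/x_i$. Since $1-\alpha+w/u=(1-\alpha)/(1-\beta)$,
$$\mathbb E\big[1_{\mathcal E}\|(I-J)z\|_2^2\big]\le(1+Cr^{-1/2})\frac{N-d}{N-r}.\tag{B.6}$$

## Appendix C. Analysis of the Low-Rank Approximations

The deterministic decompositions here adapt those in [HMT11, TYUC19]. Write $A=A_1+A_2$, where $A_1=U_1\Sigma_1V_1^*$ is a rank-$\varrho$ truncated SVD. Put $\tau=\|A_2\|_2$ and $L_\Omega=L(\Omega,V_1)$.

On the event of Theorem 3.1, we have $(\Omega V_1)^\dagger\Omega=V_1^*+L_\Omega$. Since $(I-QQ^*)A\Omega^*=0$, it follows that
$$(I-QQ^*)A=(I-QQ^*)\big(A_2-A_2L_\Omega^*V_1^*\big).\tag{C.1}$$

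### C.1. Proof of Theorem 3.2

Take the projector $J$ from (B.6) for the pair $(\Omega,V_1)$. Then $(I-QQ^*)A_2J=(I-QQ^*)AJ=0$. We may therefore replace the first $A_2$ in (C.1) by $A_2(I-J)$. The two terms have orthogonal row spaces, so
$$\|A-QQ^*A\|_2^2\le\|(I-J)A_2^*\|_2^2+\|L_\Omega A_2^*\|_2^2.$$
Apply (B.6) and Theorem 3.1. The leading constants add to
$$\frac{n-k}{n-\varrho}+h(n,k,\varrho)=\frac{n-k}{n-\varrho}\cdot\frac{k}{k-\varrho}.\qquad∎$$

### C.2. Proof of Theorem 3.3

We may assume that $k$ is large. We may also assume $\varrho\ge\sqrt k$. Indeed, raising a smaller $\varrho$ to $\lceil\sqrt k\rceil$ does not increase the tail energy, and it changes the last bracket by $O(k^{-1/2})$.

Set $L_\Upsilon=L(\Upsilon,U_1)$, $L_\Phi=L(\Phi,Q)$, and $L_\Psi=L(\Psi,P)$. Let $\mathcal E$ be the intersection of the four events from Theorem 3.1. The last two are defined conditionally on $\Upsilon,\Omega$. Below, each expectation over a test matrix includes the indicator of its event.

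**The compression error.** Define
$$\Delta=\|A-QQ^*APP^*\|_2^2=\|A(I-PP^*)\|_2^2+\|(I-QQ^*)AP\|_2^2.$$
The adjoint version of (C.1) gives $\|A_1(I-PP^*)\|_2\le\|L_\Upsilon A_2\|_2$. Since $A_1,A_2$ have orthogonal ranges, the first term is at most $\|A_2(I-PP^*)\|_2^2+\|L_\Upsilon A_2\|_2^2$. Apply (C.1) to the second term and expand the square:
$$\Delta\le\tau^2+\|L_\Upsilon A_2\|_2^2+\|L_\Omega A_2^*\|_2^2-2\operatorname{Re}\langle A_2P,\ A_2L_\Omega^*V_1^*P\rangle.$$
The matrix $P$ is independent of $\Omega$. The second assertion of Theorem 3.1 therefore bounds the mean of the cross term by $Ck^{-1/2}\tau^2$. Also, $\varrho^{-1/2}h(\cdot,k,\varrho)\le Ck^{-1/2}$. Hence
$$\mathbb E\Delta\le\big[1+h(m,k,\varrho)+h(n,k,\varrho)+Ck^{-1/2}\big]\tau^2.\tag{C.2}$$

**The core error.** Condition on $\Upsilon,\Omega$, and put
$$A_{21}=(I-QQ^*)AP,\quad A_{12}=Q^*A(I-PP^*),\quad A_{22}=(I-QQ^*)A(I-PP^*).$$
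Their squared Frobenius norms sum to $\Delta$. On $\mathcal E$, the core matrix is $(Q^*+L_\Phi)A(P+L_\Psi^*)$, so
$$\|A-\hat A\|_2^2=\Delta+\|L_\Phi A_{21}+A_{12}L_\Psi^*+L_\Phi A_{22}L_\Psi^*\|_2^2.$$
Write $h_\Phi=h(m,s,k)$ and $h_\Psi=h(n,s,k)$. Both are at most one. By independence and Theorem 3.1, the three squared terms have total mean at most
$$(1+Ck^{-1/2})\big(h_\Phi\|A_{21}\|_2^2+h_\Psi\|A_{12}\|_2^2+h_\Phi h_\Psi\|A_{22}\|_2^2\big).$$
Each cross term contains one of $L_\Phi,L_\Psi$ exactly once. Averaging over that matrix first bounds its mean by $Ck^{-1/2}\Delta$.

The conditional mean error is thus at most $(1+\max\{h_\Phi,h_\Psi\}+Ck^{-1/2})\Delta$. Combine this with (C.2). ∎

## Appendix D. Analysis of General Polynomials

Work with $D\times D$ matrices over the free product. Let $\mathsf E_1,\mathsf E_2$ be the blockwise conditional expectations onto its two factors, and let $\mathsf E$ be the blockwise normalized trace. Write $|y|^2=\operatorname{tr}\mathsf E(y^*y)$.

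For a product $y$ of $j$ letters that alternate between the factors, freeness gives
$$|y|^2=N^{-j}\sum_{p,q}\|M_I(p,q)\|_2^2,\tag{D.1}$$
where $I$ is the corresponding arc. By Cauchy–Schwarz, $|\cdot|$ is submultiplicative under alternating concatenation.

### D.1. Facts from Operator Algebras

**Fact D.1 (Subordination [Voi00, BMS17]).** *Let $A,B$ be self-adjoint $D\times D$ matrices over the first and second factors. For $\operatorname{Im}z>0$, put $\mathcal R=(z-A-B)^{-1}$, $R_i=\mathsf E_i\mathcal R$, and $G=\mathsf E\mathcal R$. Then $R_1^{-1}+A$ and $R_2^{-1}+B$ have scalar blocks, and their sum is $z+G^{-1}$.*

**Fact D.2 (Linearization [Pis96]).** *Let $(u_i)$ and $(v_i)$ be finite families of unitaries in $C^*$-algebras, with $u_0=1$ and $v_0=1$. Suppose $\|\sum c_i\otimes v_i\|\le\|\sum c_i\otimes u_i\|$ for all matrix coefficients $c_i$ of all sizes. Then $\|\mathfrak p(v)\|\le\|\mathfrak p(u)\|$ for every $*$-polynomial $\mathfrak p$.*

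### D.2. Self-Adjoint Sums

Let $A,B$ be as in Fact D.1, with norms bounded uniformly in $N$. Let $\lambda$ be the top of the spectrum of their free sum. A prime denotes conjugation by $W$. We claim that, for every $\varepsilon>0$,
$$\mathbb P\{\lambda_{\max}(A+B')>\lambda+\varepsilon\}\le CN^{-2}.\tag{D.2}$$
In this subsection, constants may also depend on $D$, $\varepsilon$, and the norm bounds.

**Factorization.** For $\operatorname{Re}z>\lambda$, the real part of $\mathcal R$ is positive definite. So $R_1,R_2,G$ are invertible, and Fact D.1 extends analytically to this half-plane. Define letters $a=R_1G^{-1}-I$ and $b=R_2G^{-1}-I$. Since $z-A-B=R_1^{-1}+R_2^{-1}-G^{-1}$,
$$R_1(z-A-B)R_2=(I-ab)G.\tag{D.3}$$
The same identity holds for ordinary matrices with $B',R_2',b'$ in place of $B,R_2,b$, because matrices with scalar blocks commute with $W$.

For large $z$, the Neumann series shows that the orthogonal projection of $(I-ab)^{-1}$ onto the alternating words of length $2j$ is $(ab)^j$. By analyticity, this holds throughout the half-plane.

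Now restrict to real $z\in[\lambda+\varepsilon,\ \|A\|+\|B\|+\varepsilon]$. Then $\mathcal R,R_1,R_2,G$ and their inverses are uniformly bounded. Bessel's inequality gives $\sum_j|(ab)^j|^2\le C$. Some power of bounded order therefore satisfies $|(ab)^j|\le1/2$. By submultiplicativity, there is a uniform $\vartheta\in[1/2,1)$ such that every alternating word $y$ of length $j$ in $a,b$ satisfies
$$|y|\le C\vartheta^j.\tag{D.4}$$

**Second moments.** Write $(ab')^j=y_1\cdots y_{2j}$ as a product of letters. Starting from $e_{2j+1}=f_0=I$, define
$$e_i=\mathsf E(y_ie_{i+1}y_i^*),\qquad c_i=y_ie_{i+1}y_i^*-e_i,$$
$$f_i=\mathsf E(y_i^*f_{i-1}y_i),\qquad\tilde c_i=y_i^*f_{i-1}y_i-f_i.$$
The matrices $e_i,f_i$ are deterministic. They agree with the second moments of the corresponding subwords in the free product. By (D.4),
$$\operatorname{tr}e_1\le C\vartheta^{4j},\qquad\|c_i\|_\infty\le C\vartheta^{2(2j-i)},\qquad\|\tilde c_i\|_\infty\le C\vartheta^{2i}.$$
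Telescoping from both ends gives
$$\|(ab')^j\|_2^2=N\operatorname{tr}e_1+\sum_{l<i}\operatorname{tr}\big(\tilde c_l\,y_{l+1}\cdots y_{i-1}\,c_i\,y_{i-1}^*\cdots y_{l+1}^*\big).$$

Each trace in the sum is cyclically alternating. Divide each $y$-letter by $\vartheta\sqrt N$, and divide $c_i,\tilde c_l$ by $\sqrt N$ times their norm bounds. Any arc splits into at most five pieces, each of which is one of these two letters or a word covered by (D.4) or its adjoint. By (D.1), Proposition A.1 applies with $\Lambda=C$ and $\eta=CN^{-1/2}$.

For large $N$ and $j\le j_*:=\lceil\log^2N\rceil$, we conclude that
$$\mathbb E\|(ab')^j\|_2^2\le CN(j+1)^C\vartheta^{4j}.$$

**Excluding eigenvalues.** Except with probability $O(N^{-20})$, we have $\|(ab')^{j_*}\|_\infty\le1/2$. In that case,
$$\|(I-ab')^{-1}\|_\infty\le2\sum_{j<j_*}\|(ab')^j\|_2.$$
The right side has second moment at most $CN$. By (D.3) and Markov's inequality, $A+B'$ has an eigenvalue within $N^{-3}$ of $z$ with probability at most $CN^{-5}$. A union bound over a grid of mesh $N^{-3}$ proves (D.2).

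### D.3. Proof of Theorem 2.3

Every square contraction is an average of two unitaries, so we may assume that the $A_i,B_i$ are unitary.

Apply (D.2) to the self-adjoint dilation of a linear combination of these matrices and the identity, with matrix coefficients. Use the Borel–Cantelli lemma over rational $\varepsilon$ and a countable dense set of coefficients of all sizes. Almost surely, the conclusion of the theorem then holds for every such linear combination.

Fix an outcome in this event. Along any nonprincipal ultrafilter, the hypothesis of Fact D.2 holds in the norm ultraproducts of the matrix algebras and of the free products. The difference of norms in the theorem therefore has a nonpositive limit along every such ultrafilter, for every $\mathfrak p$. Its limit superior is nonpositive. ∎
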